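# Posterior Distributions of Gibbs-Type Priors under Right Censoring: Representation and Simulation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Durations $T_1,\dots,T_n$ are drawn independently from a distribution $F$ and observed under independent right censoring. For a Dirichlet prior, Florens and Rolin (2001) expressed the posterior through independent Beta variables and Dirichlet processes. We extend their theorem to every Gibbs-type prior with an arbitrary base measure, a class containing the Pitman–Yor and normalized generalized gamma processes. The posterior has the form $F=R+(1-W)\sum_jF_j\varepsilon_{X_j}$. Given an explicit integer-valued Markov chain, the $F_j$ are products of independent Beta variables, the $X_j$ are independent, and $R$, of mass $W$, is the measure of unseen species from the uncensored theory. When the Gibbs coefficients are available, $O(n^2)$ operations give the Bayes estimator, and each exact draw of all components other than $R$ then takes $O(n)$ operations.

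We give a second representation for Pitman–Yor priors with index $0<\sigma<1$ and atomless base measure. Suppose that the proportion of distinct deaths and the base mass beyond the last censored observation stay away from zero. This representation then yields a rejection sampler whose expected number of trials is bounded in $n$, and a normal approximation for bounded linear functionals.

AMS classification: primary 62N01; secondary 62F15, 62G05, 60G57.

Key words: Bayesian nonparametrics, Gibbs-type prior, Pitman–Yor process, right censoring, exact simulation.

## 1 Introduction

Bayesian nonparametric survival analysis began with the Dirichlet process of Ferguson (1973). Susarla and Van Ryzin (1976) found the corresponding Bayes estimator under right censoring, and Florens and Rolin (2001, Theorem 3.3) described the whole posterior trajectory. The censoring times cut the half line into intervals. A posteriori, the conditional distributions of $F$ on these intervals are Dirichlet processes, the hazard probabilities of the intervals are Beta variables, and all are independent. Functionals of $F$ can therefore be simulated without Markov chain Monte Carlo.

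Most exact results beyond the Dirichlet prior concern neutral to the right processes (Ferguson and Phadia (1979), Hjort (1990), Lo (1993), Walker and Muliere (1997)). Within that class, Arfè and Muliere (2021) approximate the posterior law of functionals, and Bladt and González Cázares (2025) simulate finite dimensional marginals exactly. Other work retains the Dirichlet structure and enlarges the observation scheme (Zhou (2004), Sethuraman and Hollander (2009)).

The other principal generalization of the Dirichlet process is the class of Gibbs-type priors (Gnedin and Pitman (2006), De Blasi et al. (2015)). These are species sampling priors, and the results above do not apply to them outside the Dirichlet case (see James (2006)). For uncensored samples, their posteriors were obtained by Pitman (1996) for the Pitman–Yor process and by James (2023) for any positive index. With censored data they have been used in mixture models fitted by Gibbs sampling (Corradin, Nieto-Barajas and Nipoti (2021)). We know of no counterpart of the Florens–Rolin theorem, or of the Susarla–Van Ryzin formula, even for the Pitman–Yor process.

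This paper provides both for all Gibbs-type priors, allowing ties in the data and atoms in the base measure. The decomposition into intervals cannot be kept, as Proposition 3.2 shows. We instead read the sample from the largest observation to the smallest. In this order, censoring constrains a species only when it first appears, so the only latent information needed is the number of species met so far.

The closest antecedent of our argument is Griffiths and Spanò (2007, Lemma 1 and Proposition 3). They showed that, a priori, the times of first appearance in a Gibbs partition form a Markov chain, given which the frequencies are products of independent Beta variables. The Beta structure below is a finite sample form of theirs. We show that it survives right censoring when the sample is suitably ordered, and we compute the posterior law of the chain and of the locations.

Section 2 sets out the model, and Section 3 contains the representation theorem. Section 4 describes the simulation. Section 5 gives a second representation, for Pitman–Yor priors with positive index and atomless base measure, together with its large sample consequences. Section 6 treats the Kaplan–Meier data. The longer proofs are in the Appendix.

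## 2 Model Specification

We keep the sampling model of Florens and Rolin (2001). Let $F$ be a probability on $[0,\infty]$ and $G$ a probability on $[0,\infty)^n$. The durations $T_1^n$ and the censoring times $C_1^n$ satisfy:

- **H1**: $T_1^n$ and $C_1^n$ are independent given $(F,G)$.
- **H2**: Given $(F,G)$, the $T_i$ are i.i.d. with distribution $F$.
- **H3**: Given $(F,G)$, the vector $C_1^n$ has distribution $G$.
- **H4**: $F$ and $G$ are independent a priori.

It follows that $C_1^n$ is independent of $(F,T_1^n)$. The data are $Y_i=\min(T_i,C_i)$ and $A_i=1_{\{T_i\le C_i\}}$, and an observation with $A_i=1$ is called a death. Statements about the posterior hold for almost every sample. We write $\varepsilon_x$ for the unit mass at $x$, $\mu(f)=\int f\,d\mu$, and $|\mu|$ for the total mass of $\mu$.

All our priors are species sampling priors:

$$F=\sum_{k\ge1}P_k\,\varepsilon_{\tau_k},\qquad P_k\ge0,\quad \sum_kP_k=1. \tag{2.1}$$

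Here the $\tau_k$ are i.i.d. with an arbitrary distribution $F_0$ and are independent of $P=(P_k)$. We may write $T_i=\tau_{I_i}$, where the labels $I_i$ are i.i.d. with law $P$ given $(P,\tau)$, and $(P,\tau,I)$ is independent of $C_1^n$.

Let $\Pi$ be the partition of $\{1,\dots,n\}$ by equality of labels, and let $\tau_b$ be the location of the species of block $b$. Put $R=\sum_{k\notin\{I_1,\dots,I_n\}}P_k\varepsilon_{\tau_k}$ and $W=|R|$. Then

$$F=R+(1-W)\sum_{b\in\Pi}Q_b\,\varepsilon_{\tau_b}, \tag{2.2}$$

where $Q=(Q_b)$ is the vector of relative weights of the sampled species.

We group the observations into *items*. Each censored observation is an item, and the deaths at any one time together form an item. The items are numbered $1,\dots,m$ by increasing time. At a tie the death item comes first, followed by the censored items in a fixed order. Let $\mathcal D$ and $\mathcal C$ be the sets of death items and censored items. Item $j$ has time $Z_j$ and size $d_j$, and we put

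$$N_j=\sum_{\ell>j}d_\ell,\qquad \Delta_j=(Z_j,\infty].$$

A block is *born at $j$* if $j$ is the largest index of an item that it meets. Let $\xi_j$ be the number of blocks born at $j$, and put

$$K_j=\sum_{\ell>j}\xi_\ell,\qquad 0\le j\le m. \tag{2.3}$$

A partition is *admissible* if every block meeting a death item $j$ is born at $j$.

**Lemma 2.1** *Assume H1 to H4 and (2.1).*

*(i) A posteriori, $\Pi$ is admissible. The posterior probability of an admissible $\pi$ is proportional to*

$$P(\Pi=\pi)\prod_{j\in\mathcal C}F_0(\Delta_j)^{\xi_j}\prod_{j\in\mathcal D}F_0(\{Z_j\})^{\xi_j-1},\qquad\text{with }0^0=1. \tag{2.4}$$

*(ii) Given the data and $\Pi=\pi$, the $\tau_b$ are independent. A block born at $j\in\mathcal D$ has $\tau_b=Z_j$, and a block born at $j\in\mathcal C$ has $\tau_b\sim F_0(\cdot\mid\Delta_j)$. The pair $(Q,R)$ is independent of the $\tau_b$ and has its prior law given $\Pi=\pi$.*

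*The same holds if $C_1^n$ is also observed.*

Proof: see Appendix A.1. ■

## 3 Posterior Distribution under a Gibbs-Type Prior Specification

Write $(x)_r=x(x+1)\cdots(x+r-1)$. Our assumption on the prior is the following.

- **H5**: $F$ has the form (2.1), and there are $\sigma<1$ and numbers $V_{n,k}\ge0$ such that, for every $n$ and every partition $\pi$ of $\{1,\dots,n\}$ into $k$ blocks,

$$P(\Pi=\pi)=V_{n,k}\prod_{b\in\pi}(1-\sigma)_{|b|-1}. \tag{3.1}$$

The Pitman–Yor process $\mathcal{PY}(\sigma,n_0,F_0)$, with $0\le\sigma<1$ and $n_0>-\sigma$, corresponds to

$$V_{n,k}=\frac{\prod_{1\le i<k}(n_0+i\sigma)}{(n_0+1)_{n-1}}.$$

For $\sigma=0$ it is the Dirichlet process $\mathcal Di(n_0F_0)$. Assumption H5 also covers normalized generalized gamma processes, Dirichlet processes with a random $n_0$, and symmetric Dirichlet weights with parameter $-\sigma>0$ on a random finite number of atoms.

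We use the following known facts from the uncensored theory.

**Proposition 3.1** *Under H5, let $\pi$ have $k$ blocks and positive probability. Given $\Pi=\pi$:*

*(i) $Q$ and $R$ are independent, and $Q\sim Di[\{|b|-\sigma:b\in\pi\}]$.*

*(ii) The law $\mathcal R_{n,k}$ of $R$ depends on $\pi$ only through $(n,k)$. The mean of $R$ is $(V_{n+1,k+1}/V_{n,k})F_0$, and the mean of $1-W$ is $(n-k\sigma)V_{n+1,k}/V_{n,k}$.*

*(iii) For the Pitman–Yor process, $R=W\tilde F$, where $W\sim Be[n_0+k\sigma,\,n-k\sigma]$ and $\tilde F\sim\mathcal{PY}(\sigma,n_0+k\sigma,F_0)$ are independent.*

Part (iii) is Corollary 20 of Pitman (1996). For $0<\sigma<1$, James (2023, Theorem 3.1) describes $\mathcal R_{n,k}$ explicitly. Appendix A.2 includes a short proof of (i) and (ii) for all $\sigma<1$.

We next recall the theorem to be extended. Let $a_1<\dots<a_M$ be the distinct censoring times, and put $B_1=[0,a_1]$, $B_i=(a_{i-1},a_i]$ and $B_{M+1}=(a_M,\infty]$. Let $\alpha^i$ be the restriction of $n_0F_0+\sum_lA_l\varepsilon_{Y_l}$ to $B_i$. Let $s_i$ be $n_0F_0((a_i,\infty])$ plus the number of individuals known to outlive $a_i$. For the prior $\mathcal Di(n_0F_0)$, Florens and Rolin (2001) prove that, a posteriori,

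$$F(\cdot\mid B_i)\sim\mathcal Di(\alpha^i)\ \ (i\le M+1),\qquad \frac{F(B_i)}{F(B_i\cup\dots\cup B_{M+1})}\sim Be[\,|\alpha^i|,s_i]\ \ (i\le M), \tag{3.2}$$

and that these objects are mutually independent. This independence has no direct extension.

**Proposition 3.2** *Let $F\sim\mathcal{PY}(\sigma,n_0,F_0)$ with $0<\sigma<1$ and $F_0$ atomless. Let $(B_i)$ be a fixed finite Borel partition with all $F_0(B_i)>0$. Then the vector $(F(B_i))_i$ is almost surely a function of $(F(\cdot\mid B_i))_i$, both a priori and a posteriori.*

Proof: As $x\downarrow0$, the quantity $x^\sigma\#\{k:P_k\ge x\}$ has an almost sure limit $\kappa\in(0,\infty)$ (Pitman and Yor (1997), Propositions 10 and 14). Apply the strong law of large numbers to the locations of the ranked weights. It shows that $x^\sigma$ times the number of atoms of $F(\cdot\mid B_i)$ with mass at least $x$ converges to

$$\kappa_i=\kappa\,F_0(B_i)\,F(B_i)^{-\sigma}.$$

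Hence $F(B_i)$ is proportional to $(F_0(B_i)/\kappa_i)^{1/\sigma}$. An event of prior probability one has posterior probability one for almost every sample. ■

For these priors, no latent variable can make the interval probabilities independent of the conditional distributions unless it determines those probabilities. We therefore decompose $F$ by the item at which each species is born. Define

$$F_j=\sum_{b\text{ born at }j}Q_b,\qquad H_j=\frac{F_j}{F_j+\dots+F_m}. \tag{3.3}$$

Let $X_j$ be the common location of the blocks born at $j$, with $X_j=Z_j$ if there are none.

Let $s(d,r)$ be the sum of $\prod_b(1-\sigma)_{|b|-1}$ over the partitions of $d$ elements into $r$ blocks. These generalized Stirling numbers satisfy $s(1,1)=1$ and $s(d+1,r)=(d-r\sigma)s(d,r)+s(d,r-1)$. For $0\le k\le N_j$, put

$$w_j(k,r)=\begin{cases}N_j-k\sigma,& j\in\mathcal C,\ r=0,\\ F_0(\Delta_j),& j\in\mathcal C,\ r=1,\\ s(d_j,r)\,F_0(\{Z_j\})^{r-1},& j\in\mathcal D,\ 1\le r\le d_j,\end{cases} \tag{3.4}$$

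and put $w_j(k,r)=0$ in all other cases. Finally, define

$$u_m(k)=1_{\{k=0\}},\qquad u_{j-1}(k)=\sum_rw_j(k-r,r)\,u_j(k-r),\qquad U=\sum_{k=1}^nV_{n,k}\,u_0(k). \tag{3.5}$$

We interpret $Be[a,0]$ as the unit mass at 1. Our main result is the following.

**Theorem 3.3** *Under H1 to H5:*

*(i) The random distribution $F$ satisfies*

$$F=R+(1-W)\sum_{1\le j\le m}F_j\,\varepsilon_{X_j},\qquad F_j=H_j\prod_{\ell<j}(1-H_\ell).$$

*(ii) Given $(Y_1^n,A_1^n)$, the sequence $K=(K_0,\dots,K_m)$ is a Markov chain. Its initial law and transitions are*

$$P(K_0=k\mid Y_1^n,A_1^n)=\frac{V_{n,k}\,u_0(k)}{U},$$

$$P(K_j=k-r\mid K_{j-1}=k,\,Y_1^n,A_1^n)=\frac{w_j(k-r,r)\,u_j(k-r)}{u_{j-1}(k)}.$$

*Given $(Y_1^n,A_1^n,K)$, and with $\xi_j=K_{j-1}-K_j$:*

*(iii) $R,H_1,\dots,H_m,X_1,\dots,X_m$ are mutually independent, and $R\sim\mathcal R_{n,K_0}$.*

*(iv) $X_j\sim F_0(\cdot\mid\Delta_j)$ if $j\in\mathcal C$ and $\xi_j=1$. Otherwise $X_j=Z_j$.*

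*(v) $H_j\sim Be[\,d_j-\sigma\xi_j,\ N_j-\sigma K_j\,]$ if $\xi_j\ge1$, and $H_j=0$ if $\xi_j=0$.*

Proof: see Appendix A.2. ■

When $F_0$ is atomless, $\xi_j=1$ at every death item, so the chain amounts to one binary variable for each censored observation. The hazards in (v) then resemble those of the Bayesian bootstrap of Lo (1993), with every count reduced by $\sigma$ per species. Neither the transitions nor the hazards involve the $V_{n,k}$.

The restriction to Gibbs-type priors is natural. Griffiths and Spanò (2007, Proposition 4) show that the corresponding prior independence property characterizes Gibbs partitions.

For the Dirichlet prior, the chain can be integrated out.

**Proposition 3.4** *For $F\sim\mathcal Di(n_0F_0)$, Theorem 3.3 implies (3.2), including the mutual independence.*

Proof: see Appendix A.3. ■

We now turn to the Bayes estimator. Let $w_j^+$ equal $w_j$, except that $w_j^+(k,0)=N_j+1-k\sigma$ for $j\in\mathcal C$ and $0\le k\le N_j$. With $V_{n+1,0}=0$, put

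$$v_0(k)=V_{n+1,k},\qquad v_j(k)=\sum_rv_{j-1}(k+r)\,w_j^+(k,r).$$

**Corollary 3.5** *Under H1 to H5,*

$$E[F\mid Y_1^n,A_1^n]=q_0F_0+\sum_{j\in\mathcal D}q_j\,\varepsilon_{Z_j}+\sum_{j\in\mathcal C}q_j\,F_0(\cdot\mid\Delta_j), \tag{3.6}$$

*where*

$$q_0=\frac1U\sum_kV_{n+1,k+1}\,u_0(k),\qquad q_j=\frac1U\sum_k\sum_{r\ge1}(d_j-r\sigma)\,v_{j-1}(k+r)\,w_j(k,r)\,u_j(k).$$

Proof: The value of $q_0$ follows from Theorem 3.3 (ii) and Proposition 3.1 (ii). For the other coefficients, put $M_\ell=N_\ell-\sigma K_\ell$. If $\xi_\ell\ge1$, the conditional mean of $1-H_\ell$ is $M_\ell/M_{\ell-1}$. If $\xi_\ell=0$, that mean is 1 and $M_{\ell-1}=M_\ell+1$. Telescoping gives, on $\{\xi_j\ge1\}$,

$$E[(1-W)F_j\mid Y_1^n,A_1^n,K]=\frac{V_{n+1,K_0}}{V_{n,K_0}}\,(d_j-\sigma\xi_j)\prod_{\ell<j,\ \xi_\ell=0}\frac{M_\ell+1}{M_\ell}.$$

Multiply by the probability $U^{-1}V_{n,K_0}\prod_\ell w_\ell(K_\ell,\xi_\ell)$ of the path. This replaces $V_{n,K_0}$ by $V_{n+1,K_0}$, and $w_\ell$ by $w_\ell^+$ for $\ell<j$. Summing over paths gives $q_j$, and Theorem 3.3 (iii) and (iv) give (3.6). ■

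For the Dirichlet prior, (3.6) is the Susarla–Van Ryzin estimator.

## 4 Implementation of the simulation

We suppose that the $V_{n,k}$ and $V_{n+1,k}$ are available. We count as one operation an arithmetic step, an evaluation of $F_0$, or a draw from a uniform, Beta, gamma or truncated $F_0$ distribution.

1. **Computation of the table (3.5).** This is done once. Item $j$ costs $O(nd_j)$ operations, so the total is $O(n^2)$, including the numbers $s(d,r)$. The coefficients of (3.6) have the same cost. All terms are nonnegative, so no cancellation occurs.

2. **Generation of the chain** from Theorem 3.3 (ii). There are at most $n$ initial states and at most $d_j+1$ choices at item $j$. The cost is $O(n)$.

3. **Generation of the $H_j$ and $X_j$** from (iv) and (v), and computation of the $F_j$. The cost is again $O(n)$.

4. **Generation of $R$** from $\mathcal R_{n,K_0}$.

5. **Computation of** $F(f)=R(f)+(1-W)\sum_jF_jf(X_j)$.

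Repeating steps 2 to 5 gives independent draws. Steps 1 to 3 are exact. Step 4 is the step already required for an uncensored sample with $K_0$ species, so censoring adds no approximation.

For the Pitman–Yor process, step 4 is explicit. Draw, independently,

$$W\sim Be[n_0+K_0\sigma,\,n-K_0\sigma],\qquad \beta_k\sim Be[1-\sigma,\,n_0+(K_0+k)\sigma],\qquad \tau_k'\sim F_0.$$

Then $R=W\sum_{k\ge1}\beta_k\prod_{\ell<k}(1-\beta_\ell)\,\varepsilon_{\tau_k'}$. Suppose the series is stopped after $L$ terms and the remaining mass is placed at one point. The total variation error on $F$ is then at most $W\prod_{k\le L}(1-\beta_k)$. This bound is observed during the simulation, so any prescribed tolerance can be met. The number of terms needed is studied by Arbel, De Blasi and Prünster (2019).

## 5 Large samples under a Pitman–Yor prior

In this section $F\sim\mathcal{PY}(\sigma,n_0,F_0)$ with $0<\sigma<1$, the measure $F_0$ is atomless, and at least one death is observed. We give a representation that needs neither the chain nor the quadratic table.

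Let $\Delta_*$ be the smallest of the sets $\Delta_j$, $j\in\mathcal C$, or $[0,\infty]$ if $\mathcal C$ is empty. Since each $T_i$ has marginal law $F_0$, we have $F_0(\Delta_*)>0$ almost surely. Put

$$n_*=n_0+n,\qquad\theta=n_0+\sigma|\mathcal D|,\qquad\delta=\Big(\frac{\theta\,F_0(\Delta_*)}{n_*}\Big)^{1/(1-\sigma)}. \tag{5.1}$$

For a positive bounded function $g$, define

$$F_g(dt)=\frac{g(t)^\sigma F_0(dt)}{F_0(g^\sigma)},\qquad\alpha_g=\theta F_g+\sum_{j\in\mathcal D}(d_j-\sigma)\varepsilon_{Z_j}.$$

We consider the following modification of the self-consistency equations of Efron (1967):

$$\hat F(dt)=\frac{\alpha_g(dt)}{n_*\,g(t)},\qquad g=1-\sum_{j\in\mathcal C}\frac{1_{\Delta_j}}{n_*\hat F(\Delta_j)}. \tag{5.2}$$

From now on, symbols $\gamma_a$ denote gamma variables with shape $a$ and unit scale, independent of each other and of everything else. Given a solution of (5.2), take $\tilde F\sim\mathcal{PY}(\sigma,\theta,F_g)$ and define

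$$\mu(dt)=\frac1{g(t)}\Big\{\gamma_\theta\tilde F+\sum_{j\in\mathcal D}\gamma_{d_j-\sigma}\,\varepsilon_{Z_j}\Big\}(dt), \tag{5.3}$$

$$x_j=\frac{\mu(\Delta_j)}{n_*\hat F(\Delta_j)},\qquad\rho=\prod_{j\in\mathcal C}x_j\,e^{1-x_j}\in[0,1]. \tag{5.4}$$

For bounded $h$ and $h'$, define

$$n_*\Sigma(h,h')=\theta(1-\sigma)F_g\Big(\frac{hh'}{g^2}\Big)+\theta\sigma F_g\Big(\frac hg\Big)F_g\Big(\frac{h'}g\Big)+\sum_{j\in\mathcal D}(d_j-\sigma)\frac{hh'}{g^2}(Z_j). \tag{5.5}$$

Finally, put $f_j=1_{\Delta_j}/\hat F(\Delta_j)$, and let $\Sigma_{\mathcal C}$ be the matrix $(\Sigma(f_i,f_j))_{i,j\in\mathcal C}$.

**Theorem 5.1** *Assume H1 to H4 and the conditions at the start of this section.*

*(i) The system (5.2) has exactly one solution with $g>0$, and $\hat F$ is a probability measure.*

*(ii) Draw $\mu$ and accept it with probability $\rho$. Given acceptance, $\mu/|\mu|$ has the posterior law of $F$. The probability of acceptance is at least $e^{-1/\delta}$.*

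*(iii) For Borel $f$ with $0\le f\le1$, and for $0<\epsilon\le1$,*

$$P\big(|F(f)-\hat F(f)|>\epsilon\mid Y_1^n,A_1^n\big)\le2\exp\Big(\frac1\delta-\frac{n_*\delta\epsilon^2}5\Big).$$

*(iv) Fix the prior and a bounded Borel function $f$. Put*

$$h=f-\hat F(f),\qquad c=(\Sigma(h,f_j))_{j\in\mathcal C},\qquad s^2=\Sigma(h,h)-c^\top(n_*I+\Sigma_{\mathcal C})^{-1}c.$$

*Let $\mathcal N$ be standard normal. Along any sequence of samples with $n\to\infty$ and $\inf\delta>0$, and for every bounded Lipschitz $\phi$, the posterior in (ii) satisfies*

$$E\big[\phi\big(\sqrt{n_*}\,\{F(f)-\hat F(f)\}\big)\mid Y_1^n,A_1^n\big]-E\,\phi(s\mathcal N)\longrightarrow0.$$

Proof: see Appendix A.4. ■

The condition $\inf\delta>0$ holds when $|\mathcal D|/n$ stays away from zero and the censored observations stay below a fixed $t$ with $F_0((t,\infty])>0$.

Part (ii) simulates survival probabilities without truncation. By Proposition 21 of Pitman and Yor (1997), $\gamma_\theta\tilde F$ can be generated in two stages. First draw $\lambda=\gamma_{\theta/\sigma}$. Then draw a completely random measure with intensity

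$$\lambda\,\frac{\sigma}{\Gamma(1-\sigma)}\,x^{-1-\sigma}e^{-x}\,dx\;F_g(dt). \tag{5.6}$$

Given $\lambda$, the masses of disjoint intervals are independent exponentially tilted stable variables. Devroye (2009) generates such variables in uniformly bounded expected time. Moreover, $g$ is constant between censored observations. Thus, once (5.2) has been solved, an exact joint draw of the survival function at $p$ ordered times takes expected time $O(e^{1/\delta}(n+p))$. Solving (5.2) is a convex minimization problem (Appendix A.4). The bound is poor for small $\delta$, in which case Section 4 remains available.

Without censoring, $g=1$, and (iv) agrees with the Gaussian limits of James (2008) and Franssen and van der Vaart (2022). As in those papers, the centre $\hat F$ retains a non-negligible contribution from $F_0$. Part (iv) therefore describes the posterior and makes no claim about frequentist coverage.

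## 6 Example: the Kaplan–Meier data revisited

The data of Kaplan and Meier (1958) consist of deaths at 0.8, 3.1, 5.4 and 9.2, and censored observations at 1.0, 2.7, 7.0 and 12.1. Like Florens and Rolin, we take $n_0=1$ and $F_0((t,\infty])=e^{-0.1t}$.

The last item is necessarily a birth, so only $\xi_2$, $\xi_3$ and $\xi_6$ are random. For $\sigma=1/2$, the posterior probabilities of $K_0=5,6,7,8$ are $0.110$, $0.313$, $0.379$ and $0.198$, and $q_0=0.481$. Table 1 is computed from (3.6), without simulation.

| $Z_j$ | 0.8 | 1.0 | 2.7 | 3.1 | 5.4 | 7.0 | 9.2 | 12.1 |
|---|---|---|---|---|---|---|---|---|
| $q_j$, $\sigma=1/2$ | 0.056 | 0.029 | 0.033 | 0.075 | 0.075 | 0.047 | 0.102 | 0.102 |
| Survival, $\sigma=1/2$ | 0.907 | 0.899 | 0.826 | 0.735 | 0.576 | 0.528 | 0.362 | 0.297 |
| Survival, $\sigma=0$ | 0.880 | 0.878 | 0.860 | 0.707 | 0.535 | 0.522 | 0.292 | 0.271 |

Table 1: Coefficients of (3.6) and posterior means of $F((Z_j,\infty])$

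The last row agrees with the theoretical values in Table 2 of Florens and Rolin (2001). With $\sigma=1/2$, the jumps at the deaths are about half as large.

## Appendix

### A.1 Proof of Lemma 2.1

Given $(P,I_1^n)$, the locations of the sampled species are i.i.d. with law $F_0$ and independent of the other locations. Hence, given $\Pi=\pi$, the $\tau_b$ are i.i.d. with law $F_0$, and the three objects $(\tau_b)$, $(Q,R)$ and $C_1^n$ are independent. On $\{\Pi=\pi\}$ the data are a function of $(\tau_b)$ and $C_1^n$. This proves the assertion about $(Q,R)$.

Fix $C_1^n=c$ and $J\subset\{1,\dots,n\}$. The set of deaths is $J$ exactly when $T_i\le c_i$ for $i\in J$ and $T_i>c_i$ for $i\notin J$.

Define a measure $\Lambda$ on $[0,\infty]^J$ as follows. On the vectors having a given pattern of ties with $l$ distinct values, $\Lambda$ is $F_0^{\otimes l}$ restricted to $l$-tuples of distinct points. If $J$ is empty, $\Lambda$ is the unit mass. For independent $\tau_1,\dots,\tau_r$ with law $F_0$,

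$$P(\tau_1=\dots=\tau_r\in dz)=F_0(\{z\})^{r-1}F_0(dz).$$

It follows that, given $\Pi=\pi$, the vector $T_J$ has a density with respect to $\Lambda$. The density vanishes at $t$ if some block contains two indices of $J$ with different values of $t$. Otherwise it equals

$$\prod_zF_0(\{z\})^{r_z-1},$$

where $z$ runs over the distinct values of $t$ and $r_z$ is the number of blocks meeting $\{i\in J:t_i=z\}$.

Now take $t$ with $t_i\le c_i$ for $i\in J$, and impose the conditions $T_i>c_i$ for $i\notin J$. There are two kinds of block.

- *A block containing a death at $z$.* Each censored member must satisfy $c_i<z$, which means that its item precedes the death item. Together with the preceding restriction on blocks, this is admissibility. In that case $r_{Z_j}=\xi_j$ for $j\in\mathcal D$.
- *A block containing no death, born at $j$.* Its conditions reduce to the strongest one, $\tau_b\in\Delta_j$. This contributes the factor $F_0(\Delta_j)$ and leaves $\tau_b$ with law $F_0(\cdot\mid\Delta_j)$, independently across blocks.

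In an admissible partition, the blocks of the second kind are exactly those born at censored items. So (2.4) is the joint density of $\Pi$ and the data given $c$, and Bayes' formula gives (i) and (ii) conditionally on $C_1^n$. The result depends on $c$ only through $c_i=Y_i$ for $i\notin J$. It is therefore also the conditional law given the data alone. ■

### A.2 Proofs of Proposition 3.1 and Theorem 3.3

*Proposition 3.1 (i) and (ii).* Continue sampling beyond $n$, and suppose that $N$ individuals form $l$ blocks. By (3.1), the next individual starts a block with probability $V_{N+1,l+1}/V_{N,l}$. It joins a given block of size $e$ with probability $(e-\sigma)V_{N+1,l}/V_{N,l}$. If the $k$ original blocks now contain $N'$ individuals, it joins one of them with probability $(N'-k\sigma)V_{N+1,l}/V_{N,l}$.

The continuation can therefore be built from two independent processes. The first is the partition process in which the original blocks are not distinguished from each other. Its law depends only on $(n,k)$. The second is a Pólya urn with initial weights $|b|-\sigma$, consulted whenever an original block must be chosen.

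The weights of the species are their limiting frequencies. Since $W<1$, the urn is consulted infinitely often, and $Q$ is its Dirichlet limit. The measure $R$ is obtained by attaching i.i.d. $F_0$ locations to the frequencies of the new blocks in the first process. Finally, $E[W\mid\Pi]$ is the probability that individual $n+1$ starts a block. This gives both means. ■

*Theorem 3.3.* Part (i) follows from (2.2) and (3.3). For the rest, fix the data and a possible value $(r_1,\dots,r_m)$ of $(\xi_1,\dots,\xi_m)$. Thus $r_j\in\{0,1\}$ on $\mathcal C$, $1\le r_j\le d_j$ on $\mathcal D$, and $r_m\ge1$. Put $k_j=\sum_{\ell>j}r_\ell$ and $M_j=N_j-\sigma k_j$.

Let $\mathcal A_j$ be the set of admissible partitions of the individuals in items $j+1,\dots,m$ that have $r_\ell$ blocks born at each $\ell>j$. For $\pi\in\mathcal A_j$, define

$$\omega(\pi)=\prod_{b\in\pi}(1-\sigma)_{|b|-1}\prod_{\ell\in\mathcal C,\,\ell>j}F_0(\Delta_\ell)^{r_\ell}\prod_{\ell\in\mathcal D,\,\ell>j}F_0(\{Z_\ell\})^{r_\ell-1},$$

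$$\eta_\ell(\pi)=\sum_{b\text{ born at }\ell}(|b|-\sigma),\qquad \ell>j.$$

The total $\sum_{\ell>j}\eta_\ell(\pi)$ equals $M_j$ for every $\pi\in\mathcal A_j$. Consider the finite measure

$$\nu_j=\sum_{\pi\in\mathcal A_j}\omega(\pi)\,Di[\eta(\pi)],$$

where a coordinate with parameter zero is identically zero. Let $\mathcal L_j$ be the law of $\big(H_\ell\prod_{j<i<\ell}(1-H_i)\big)_{\ell>j}$ when the $H_\ell$ are independent with the laws in (v). We claim that

$$\nu_j=\Big\{\prod_{\ell>j}w_\ell(k_\ell,r_\ell)\Big\}\,\mathcal L_j. \tag{A.1}$$

For $j=m$, both sides are the unit mass on the empty vector. Suppose that (A.1) holds at $j$. Deleting item $j$ maps $\mathcal A_{j-1}$ into $\mathcal A_j$, so we sum over the extensions of each $\pi\in\mathcal A_j$.

*Case $r_j\ge1$.* No individual of item $j$ joins a block of $\pi$. For a death item, admissibility forbids it. For a censored item, its only individual forms the new block. Summing over the partitions of the item into $r_j$ blocks multiplies $\omega(\pi)$ by $w_j(k_j,r_j)$.

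Every such extension has parameter vector $(d_j-\sigma r_j,\eta(\pi))$. The corresponding Dirichlet law is that of $(H,(1-H)Q')$, where $H\sim Be[d_j-\sigma r_j,M_j]$ and $Q'\sim Di[\eta(\pi)]$ are independent. The law of $H$ does not depend on $\pi$, so (A.1) holds at $j-1$.

*Case $r_j=0$.* The censored individual may join any block $b$ of $\pi$. This preserves admissibility and births, and it multiplies $\omega(\pi)$ by $|b|-\sigma$. Writing $e_\ell$ for the unit vectors, the extensions of $\pi$ contribute

$$\omega(\pi)\sum_{\ell>j}\eta_\ell(\pi)\,Di[\eta(\pi)+e_\ell]=\omega(\pi)\,M_j\,Di[\eta(\pi)].$$

Indeed, the $\ell$-th term of the sum has density $M_jy_\ell$ with respect to $Di[\eta(\pi)](dy)$, and $\sum_\ell y_\ell=1$. The new coordinate is zero and $M_j=w_j(k_j,0)$, so (A.1) again holds at $j-1$.

We now combine Lemma 2.1 and Proposition 3.1. A partition $\pi\in\mathcal A_0$ has posterior probability proportional to $V_{n,k_0}\omega(\pi)$, with a constant that does not depend on $(r_j)$. Given $\pi$ and the data, the vector $(F_j)$, the measure $R$ and the variables $X_j$ are independent. The vector $(F_j)$ has law $Di[\eta(\pi)]$. The laws of $R$ and of the $X_j$ depend on $\pi$ only through $(r_j)$.

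Summing over $\mathcal A_0$ and using (A.1) at $j=0$ proves (iii), (iv) and (v). It also shows that the posterior probability of $(r_j)$ is proportional to

$$V_{n,k_0}\prod_{j=1}^mw_j(k_j,r_j). \tag{A.2}$$

By (3.5), $u_j(k)$ is the sum of $\prod_{\ell>j}w_\ell(k_\ell,r_\ell)$ over the sequences $(r_\ell)_{\ell>j}$ with total $k$. Hence the normalizing constant of (A.2) is $U$. The product of the initial and transition probabilities in (ii) telescopes to (A.2) divided by $U$. This proves (ii). ■

### A.3 Proof of Proposition 3.4

Here $\sigma=0$ and $V_{n,k}=n_0^k/(n_0)_n$, so (A.2) factorizes and the $\xi_j$ are independent. For $j\in\mathcal C$,

$$P(\xi_j=1\mid Y_1^n,A_1^n)=\frac{p_j}{p_j+N_j},\qquad p_j=n_0F_0(\Delta_j).$$

The law $\mathcal R_{n,k}$ does not depend on $k$, and the conditional law of $(H_j,X_j)$ depends on $K$ only through $\xi_j$. Therefore $R$ and the pairs $(H_j,X_j)$ are independent given the data.

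Put $\bar\mu_m=0$, $\bar\mu_{j-1}=H_j\varepsilon_{X_j}+(1-H_j)\bar\mu_j$ and $\mu_j=\gamma_{N_j}\bar\mu_j$. Let $\Gamma$ be an independent gamma process with shape measure $n_0F_0$. By Proposition 3.1 (iii), $F$ is distributed as the normalization of $\Gamma+\mu_0$.

For $j\in\mathcal D$, the Beta–gamma relation gives

$$\mu_{j-1}\overset d=\gamma_{d_j}\varepsilon_{Z_j}+\mu_j. \tag{A.3}$$

For $j\in\mathcal C$, the measure $\mu_{j-1}$ is distributed as $\gamma_1\varepsilon_X+\mu_j$, where $X\sim F_0(\cdot\mid\Delta_j)$, with probability $p_j/(p_j+N_j)$. Otherwise it is distributed as $\gamma_{N_j+1}\bar\mu_j$.

By Mecke's formula, weighting the law of $\Gamma|_{\Delta_j}$ by its total mass, which has mean $p_j$, adds an independent atom $\gamma_1\varepsilon_X$. Weighting the law of $\mu_j$ by its total mass, which has mean $N_j$, replaces $\gamma_{N_j}$ by $\gamma_{N_j+1}$. So $\Gamma|_{\Delta_j}+\mu_{j-1}$ has the law of $\Gamma|_{\Delta_j}+\mu_j$ weighted by its total mass. That mass is a gamma variable independent of the normalized measure. Thus a censored item raises the shape of the total mass by one and leaves the law of the normalized measure unchanged.

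Let $j(i)$ be the number of items with $Z_j\le a_{i-1}$, with $j(1)=0$, and put

$$\chi_i=\Gamma|_{B_i\cup\dots\cup B_{M+1}}+\mu_{j(i)}.$$

To go from $\chi_{i+1}$ to $\chi_i$, pass the censored items at $a_i$, apply (A.3) to the deaths in $B_i$, and add $\Gamma|_{B_i}$. This gives

$$\chi_i\overset d=\Gamma^i+\gamma_{s_i}\,\frac{\chi_{i+1}}{|\chi_{i+1}|},\qquad\chi_{M+1}\overset d=\Gamma^{M+1},$$

where $\Gamma^i$ is an independent gamma process with shape measure $\alpha^i$. Terms of shape zero are omitted. Normalizing and iterating gives (3.2) and the mutual independence. ■

### A.4 Proof of Theorem 5.1

*(i)* If $\mathcal C$ is empty, then $g=1$. Otherwise, for $y$ in the simplex $\{y_j\ge0,\ \sum_{j\in\mathcal C}y_j\le1\}$, put $g_y=1-\sum_jy_j1_{\Delta_j}$ and

$$\Phi(y)=-\frac\theta\sigma\log F_0(g_y^\sigma)-\sum_{j\in\mathcal D}(d_j-\sigma)\log g_y(Z_j)-\sum_{j\in\mathcal C}\log y_j.$$

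This function is lower semicontinuous with values in $[0,\infty]$. It is finite and strictly convex in the interior. It therefore has a minimizer $y$, and all $y_j$ are positive there.

Suppose that $\sum_jy_j=1$, and replace $y$ by $(1-t)y$. The function $g_y$ does not decrease anywhere, and on $\Delta_*$ it rises from 0 to $t$. For small $t$, the first term of $\Phi$ falls by at least a positive multiple of $t^\sigma$. The second term does not increase, and the third increases by $O(t)$. Since $\sigma<1$, this contradicts minimality.

The minimizer is thus interior and is the only critical point. With $g=g_y$,

$$\frac{\partial\Phi}{\partial y_j}=\alpha_g(1_{\Delta_j}/g)-\frac1{y_j}.$$

So critical points correspond exactly to solutions of (5.2) with $g>0$, through $y_j=1/(n_*\hat F(\Delta_j))$. Moreover, $n_*\hat F(g)=|\alpha_g|=n_*-|\mathcal C|$ and $n_*\hat F(1-g)=|\mathcal C|$. Hence $|\hat F|=1$ and $|\mathcal C|<n_*$.

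We record some bounds for later use. Let $g_*$ be the minimum of $g$, which is its value on $\Delta_*$. Since $F_0(g^\sigma)\le1$, the first equation of (5.2) gives $1\ge\hat F(\Delta_*)\ge(\delta/g_*)^{1-\sigma}$. Consequently

$$g_*\ge\delta,\qquad\hat F(\Delta_j)\ge g_*\hat F(\Delta_j)\ge\delta\quad(j\in\mathcal C). \tag{A.4}$$

*(ii)* Apply Campbell's formula to (5.6) and integrate over $\lambda$. For bounded $h$ with $\inf(h/g)>-1$, this gives

$$E\,e^{-\mu(h)}=F_g\big((1+h/g)^\sigma\big)^{-\theta/\sigma}\prod_{j\in\mathcal D}\Big(1+\frac{h(Z_j)}{g(Z_j)}\Big)^{-(d_j-\sigma)}. \tag{A.5}$$

Let $\mu^0$ be the measure (5.3) built with the constant function 1 in place of $g$. By Proposition 3.1, $\mu^0/|\mu^0|$ has the law of $F$ given the uncensored durations alone. By Bayes' formula, the posterior is this law weighted by $\prod_{j\in\mathcal C}F(\Delta_j)$.

The mass $|\mu^0|$ is independent of $\mu^0/|\mu^0|$, so we may use the weight $\prod_j\mu^0(\Delta_j)$ instead. By (5.2) and (5.4), this weight is proportional to $e^{\mu^0(1-g)}\rho(\mu^0)$, where $\rho(\mu^0)$ is (5.4) evaluated at $\mu^0$. Formula (A.5), applied to both $\mu^0$ and $\mu$, gives

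$$\frac{E\,e^{\mu^0(1-g-h)}}{E\,e^{\mu^0(1-g)}}=E\,e^{-\mu(h)}\qquad\text{for bounded }h\ge0.$$

So the exponential factor turns the law of $\mu^0$ into the law of $\mu$. The remaining weight is $\rho$, which proves the first assertion.

For the acceptance probability, apply Jensen's inequality to the logarithm of the first factor in (A.5). This gives

$$E\,e^{-\mu(h)}\le\exp\big\{-n_*\hat F\big(g\log(1+h/g)\big)\big\}. \tag{A.6}$$

For $t\ge0$, the function $y\mapsto y\log(1+t/y)$ is nondecreasing. Therefore

$$E\,e^{-tx_j}\le(1+t/b_j)^{-b_j},\qquad b_j=n_*g_*\hat F(\Delta_j)\ge n_*\delta.$$

The bound is the Laplace transform of $\gamma_{b_j}/b_j$. Let $\psi$ be the digamma function. From $\log x=\int_0^\infty(e^{-t}-e^{-tx})\,dt/t$ we obtain

$$E\log x_j\ge\psi(b_j)-\log b_j\ge-1/b_j.$$

Since $E\mu=n_*\hat F$, we also have $Ex_j=1$. Jensen's inequality now yields

$$E\rho\ge\exp\Big(-\sum_{j\in\mathcal C}1/b_j\Big)\ge e^{-1/\delta}.$$

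*(iii)* Put $h=f-\hat F(f)$ and $t=2\delta\epsilon/5$. Then $z=t(h-\epsilon)/g\le2/5$, so $-\log(1-z)\le z+z^2$. Also $\hat F((h-\epsilon)^2)\le1/4+\epsilon^2\le5/4$. By (A.6) and (A.4),

$$P\big(\mu(h)>\epsilon|\mu|\big)\le E\,e^{t\mu(h-\epsilon)}\le\exp\Big\{n_*\Big(-t\epsilon+\frac{5t^2}{4\delta}\Big)\Big\}=e^{-n_*\delta\epsilon^2/5}.$$

The same bound holds for $-h$. By (ii), conditioning on acceptance multiplies probabilities by at most $e^{1/\delta}$.

*(iv)* All constants below may depend on $\sigma$ and $\inf\delta$. For bounded $\varphi$, put $\zeta(\varphi)=\{\mu(\varphi)-n_*\hat F(\varphi)\}/\sqrt{n_*}$. Expanding the logarithm of (A.5) shows that $\zeta$ has covariance $\Sigma$ and that

$$\log E\,e^{\zeta(\varphi)}=\tfrac12\Sigma(\varphi,\varphi)+O(n^{-1/2}), \tag{A.7}$$

uniformly over uniformly bounded $\varphi$. The remainder has this order because $g\ge\delta$ and the exponents in (A.5) have total size $O(n)$. By (5.5), we also have $\Sigma(\varphi,\varphi)\le\hat F(\varphi^2)/\delta$.

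Let $\zeta^\circ$ be a centred Gaussian process with covariance $\Sigma$. Formula (A.7) has two consequences for uniformly bounded functions, which may depend on $n$. First, the moments of $\zeta(\varphi)$ are uniformly bounded. Second, at any fixed number of such functions, $\zeta$ and $\zeta^\circ$ have the same limit in law along every subsequence on which the covariances converge.

By (A.4), $f_j\le1/\delta$. Since $x_j-1=\zeta(f_j)/\sqrt{n_*}$, we get $E\sum_j|x_j-1|^3=O(n^{-1/2})$. A Taylor expansion then gives

$$\log\rho=-\Psi(\zeta)+o_P(1),\qquad\Psi(\zeta)=\frac1{2n_*}\sum_{j\in\mathcal C}\zeta(f_j)^2.$$

Both $\rho$ and $e^{-\Psi(\zeta)}$ lie in $[0,1]$, so $E|\rho-e^{-\Psi(\zeta)}|\to0$.

Fix an integer $L$, and divide $\mathcal C$ into at most $L$ groups on each of which $\hat F(\Delta_j)$ varies by at most $1/L$. The sets $\Delta_j$ are nested. Hence, for $i$ and $j$ in the same group,

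$$\hat F\big((f_i-f_j)^2\big)=\Big|\frac1{\hat F(\Delta_i)}-\frac1{\hat F(\Delta_j)}\Big|\le\frac1{L\delta^2}.$$

Replace each $f_j$ in $\Psi$ by one representative of its group. By the Cauchy–Schwarz inequality, this changes $\Psi(\zeta)$ and $\Psi(\zeta^\circ)$ by $O(L^{-1/2})$ in mean absolute value. The modified form involves at most $L$ functions, with coefficients in $[0,1]$. Take subsequences on which these coefficients and the covariances converge, and then let $L\to\infty$. We obtain

$$E[\phi(\zeta(h))\,\rho]-E\big[\phi(\zeta^\circ(h))\,e^{-\Psi(\zeta^\circ)}\big]\longrightarrow0.$$

The same holds with $\phi=1$. Since $E\rho\ge e^{-1/\delta}$, the difference of the normalized expectations also tends to zero.

Weighting $\zeta^\circ$ by $e^{-\Psi(\zeta^\circ)}$ amounts to conditioning on $\zeta^\circ(f_j)+\sqrt{n_*}\,\mathcal N_j=0$ for all $j\in\mathcal C$, where the $\mathcal N_j$ are independent standard normal variables. Under this conditioning, $\zeta^\circ(h)$ is centred normal with variance $s^2$. Finally,

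$$\sqrt{n_*}\,\Big\{\frac{\mu(f)}{|\mu|}-\hat F(f)\Big\}=\frac{n_*}{|\mu|}\,\zeta(h),$$

and $|\mu|/n_*=1+\zeta(1)/\sqrt{n_*}\to1$ in probability. Together with (ii), this proves (iv). ■
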